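# The optimal burn-in time for MCMC with a known spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-asymptotic confidence intervals for Markov chain Monte Carlo (MCMC) need a bound on the total variation distance that remains after the burn-in. Gyori and Paulin obtain one from the spectral gap and the $\chi^2$ contrast $N_q$ of the initial distribution. We determine how far it can be improved. Consider reversible chains whose non-trivial spectrum lies in a fixed interval $[a,b]$, with $-b\le a<b<1$, and initial distributions with $\log N_q\le L$. For fixed accuracy $\varepsilon$, the worst-case burn-in time is
$$L/\mu+\Phi^{-1}(1-\varepsilon)\sqrt{vL/\mu^3}+O(L^{1/3}\log L),$$
where $\mu$ and $v$ are explicit functions of $a$ and $b$. A biased random walk attains it. For $L$ above a constant, we also find the worst-case distance at every time $t$, up to a factor polynomial in $t$. The usual bound is never sharp to leading order in $L$, and the factor it loses tends to two as the gap tends to zero. For non-reversible chains, we show that the burn-in prescribed by the pseudo spectral gap $\gamma_{\rm ps}$ is optimal up to $2\lceil 1/\gamma_{\rm ps}\rceil$ steps when $\varepsilon<1/2$.

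## 1 Introduction

MCMC estimates an expectation $\mathbb E_\pi f$ by averaging $f$ along a Markov chain $X_0,X_1,\ldots$ with stationary distribution $\pi$. The chain has to be started from some other distribution $q$. One therefore discards an initial stretch of the run and uses
$$\mathbb E_\pi f\approx\frac1{N-t_0}\sum_{i=t_0+1}^N f(X_i).\tag{1.1}$$
The burn-in time $t_0$ can be the main cost, particularly when many short chains are run (Margossian and Gelman, 2023). How long does it have to be?

Gyori and Paulin (2012) give finite-sample confidence intervals for (1.1). Each of their tail bounds for this average consists of a stationary term plus $E(t_0)$, where
$$E(t):=d_{\rm TV}(qP^t,\pi).$$
In their Section 2.1 they choose $t_0$ from the inequalities
$$E(t)\le\tfrac12(1-\gamma^*)^t\sqrt{N_q-1},\qquad E(t)\le\tfrac12(1-\gamma_{\rm ps})^{(t-1/\gamma_{\rm ps})/2}\sqrt{N_q-1}.\tag{1.2}$$
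The first is for reversible chains and the second for general ones. They also show how to bound $N_q$ in practice. In their three examples the bound on $\log N_q$ is roughly between 200 and 800, so the coefficient of $\log N_q$ largely determines the burn-in.

Our aim is to find the shortest burn-in that this information can justify. For reversible chains, the first inequality in (1.2) lets the logarithm of the density fall by $2\log(1/(1-\gamma^*))$ per step. We prove a strictly larger rate, and show that a biased random walk on a path is the worst case. It is the worst case for the leading term, for the Gaussian correction, and for the exponent at small accuracies. Knowledge of the lower end of the spectrum, which is free for random scan Gibbs samplers, increases the rate further. For non-reversible chains, the second inequality in (1.2) can be improved only by a shift in time.

The rest of this section contains definitions and a review of earlier work. Section 2 states the upper bounds, and Section 3 shows that they are optimal. Section 4 gives two examples. The longer proofs are in the Appendix.

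### 1.1 Basic definitions

Let $P$ be a Markov kernel on a Polish space $\Omega$, with stationary distribution $\pi$. We write $\pi(f)=\int f\,d\pi$. Norms and inner products are taken with respect to $\pi$, and $L^2_0(\pi)$ is the space of square integrable functions with mean zero. The chain is *reversible* if $P$ is self-adjoint. In that case its *absolute spectral gap* is $\gamma^*:=1-\|P\|_{L^2_0(\pi)}$. The *pseudo spectral gap* of a general chain (Paulin, 2015) is
$$\gamma_{\rm ps}:=\max_{k\ge1}\big(1-\|P^k\|^2_{L^2_0(\pi)}\big)/k.$$

If $q$ has density $h=dq/d\pi$, its *$\chi^2$ contrast* is $N_q:=\pi(h^2)$. Otherwise $N_q:=\infty$. On a finite state space, $t_{\rm mix}$ is the first time at which $E(t)\le1/4$ for every $q$, and $\pi_{\min}:=\min_x\pi(x)$. Every $q$ then satisfies $N_q\le1/\pi_{\min}$. We denote the standard normal distribution function by $\Phi$.

**Definition 1.1.** Let $\mathcal R(a,b)$ be the class of reversible kernels, on any state space, whose spectrum on $L^2_0(\pi)$ lies in $[a,b]$. The *worst-case distance* and the *worst-case burn-in time* are
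$$D(t,L):=\sup\{E(t):P\in\mathcal R(a,b),\ N_q\le e^L\},\qquad t^*(L,\varepsilon):=\min\{t:D(t,L)\le\varepsilon\}.$$

**Remark 1.2.** The class $\mathcal R(-b,b)$ consists of the reversible chains with $\gamma^*\ge1-b$. A random scan Gibbs sampler is an average of orthogonal projections, so for it one can take $a=0$.

### 1.2 Previous results on the burn-in time

#### 1.2.1 Bounds for general chains

Inequalities of the form (1.2) go back to Diaconis and Stroock (1991) and Fill (1991). They remain the standard way to pass from a spectral gap to total variation; see Levin and Peres (2017) and Chen, Štefankovič and Vigoda (2023). For finite reversible chains they give
$$t_{\rm mix}\le\left\lceil\frac{\log(1/\pi_{\min})+2\log2}{2\gamma^*}\right\rceil.\tag{1.3}$$
Rudolf (2012) treats initial densities in $L^p$ by Riesz–Thorin interpolation. This does not change the coefficient of $\log N_q$.

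In continuous time, the Stroock–Varopoulos inequality does better than interpolation. For a reversible semigroup with gap $\gamma$ and $1<p\le2$, it makes $\pi(h_t^p)-1$ decay at rate $4\gamma(p-1)/p$, where $h_t$ is the density at time $t$. Estimates of this kind for diffusions appear in Cattiaux, Guillin and Roberto (2010) and Vempala and Wibisono (2019). Letting $p\downarrow1$ gives the leading term $(\log N_q)/(4\gamma)$. The limiting constant $1/4$ in our results is therefore implicit in that literature. This argument does not give the optimal rate in discrete time, its dependence on $a$, or the Gaussian correction.

#### 1.2.2 Random walks on groups and regular graphs

For symmetric random walks on countable groups with spectral radius $b$, Ledrappier (1992) showed that the asymptotic entropy is at least $4(1-b)$. Gouëzel, Mathéus and Maucourant (2015) improved this to $2\sqrt{1-b^2}\,\operatorname{artanh}\sqrt{1-b^2}$. This is our rate $\mu$ in the case $a=-b$, and their convexity argument is the precursor of Lemma 5.1 below.

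Lubetzky and Peres (2016) proved cutoff with a Gaussian profile on Ramanujan graphs, using non-backtracking walks. Ozawa (2020) gave an entropic proof of the cutoff, and Bordenave and Lacoin (2022) extended it to other walks with a covering structure.

These two lines of work are the closest to ours. Both rely on a group or a covering graph, whereas our upper bounds assume only reversibility and the location of the spectrum. We also use the reduction from mixing to hitting times of Basu, Hermon and Peres (2017).

## 2 Burn-in bounds for reversible chains

The following assumption is in force unless we say otherwise.

**Assumption 2.1.** We have $-b\le a<b<1$ and $P\in\mathcal R(a,b)$, and $q$ has a density $h$ with respect to $\pi$. We write $\gamma:=1-b$. The letter $C$ and the $O(\cdot)$ notation refer to positive constants that depend only on $a$ and $b$.

### 2.1 The comparison walk

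Define the centre $c\ge0$ and the radius $r>0$ of the interval, and a number $\theta>0$, by
$$c:=\frac{a+b}2,\qquad r:=\frac{b-a}2,\qquad c+r\cosh\theta=1.$$
Let $S_t=\xi_1+\dots+\xi_t$, where the steps are independent and
$$\mathbb P(\xi_i=\pm2\theta)=\tfrac r2e^{\pm\theta},\qquad\mathbb P(\xi_i=0)=c.$$
The mean, variance and Laplace transform of a step are
$$\mu:=2r\theta\sinh\theta=2\sqrt{(1-a)(1-b)}\ \operatorname{arcosh}\frac{2-a-b}{b-a},\qquad v:=4\theta^2(1-c)-\mu^2,\tag{2.1}$$
$$M(s):=\mathbb Ee^{-s\xi_1}=c+r\cosh((1-2s)\theta).\tag{2.2}$$

The minimum of $M$ is $M(1/2)=b$. Jensen's inequality therefore gives $\mu>2\log(1/b)$, and the right-hand side is the rate in (1.2). For $a=-b$, the ratio of the two rates tends to $2$ as $b\to1$. Some values follow.

| $b$ | $2\log(1/b)$ | $\mu$ for $a=-b$ | $\mu$ for $a=0$ |
|---|---|---|---|
| 0.1 | 4.61 | 5.96 | 6.90 |
| 0.5 | 1.39 | 2.28 | 2.49 |
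| 0.9 | 0.211 | 0.407 | 0.414 |
| 0.99 | 0.0201 | 0.0401 | 0.0401 |

### 2.2 A bound with explicit constants

Our first result can replace the reversible bound in (1.2) in the confidence intervals of Gyori and Paulin.

**Theorem 2.2 (Chernoff-type bound).** *For every $t\ge1$ and $0\le s\le1/2$,*
$$E(t)\le22\,(1+\gamma t/r)^2\,N_q^{\,s}\,M(s)^t.\tag{2.3}$$

The choice $s=1/2$ recovers (1.2), apart from the prefactor. Since $M'(1/2)=0$, this choice is never the best one when $1<N_q<\infty$. The next statement uses only the absolute spectral gap.

**Corollary 2.3.** *Let $P$ be reversible with $0<\gamma^*<1$, and let $\log N_q\le L$. If $t\ge1$ and $4\gamma^*t\ge L$, then*
$$E(t)\le22\left(1+\frac{\gamma^*t}{1-\gamma^*}\right)^2\exp\left(-\frac{(4\gamma^*t-L)^2}{16\gamma^*t}\right).\tag{2.4}$$
*Moreover, there is an absolute constant $C_0$ such that every finite reversible chain with $\gamma^*>0$ and $L:=\log(1/\pi_{\min})\ge2$ satisfies*
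$$t_{\rm mix}\le\frac{L+C_0\sqrt{L\log L}}{4\gamma^*}.\tag{2.5}$$

*Proof.* Take $b=-a=1-\gamma^*$. For $0\le\delta\le1$ we have $\cosh(\delta\theta)-1\le\delta^2(\cosh\theta-1)$, so $M(s)\le1-4s(1-s)\gamma^*$. Now (2.4) follows from (2.3) with $s=(4\gamma^*t-L)/(8\gamma^*t)$.

If $b\le e^{-2}$, then (1.2) gives $t_{\rm mix}\le L/4+2$, which implies (2.5). Otherwise, let $x=C_1\sqrt{L\log L}$ with $C_1\ge1$, and let $t=\lceil(L+x)/(4\gamma^*)\rceil$. The prefactor in (2.4) is at most an absolute constant times $(C_1L)^2$. The exponential is at most $\exp(-x^2/(4(L+x)))\le L^{-C_1/8}$. The product is below $1/4$ for a large absolute $C_1$. ∎

### 2.3 A normal bound

The second result removes the polynomial loss when the accuracy is fixed. It does not require $N_q$ to be finite.

**Theorem 2.4 (Normal bound).** *For every $t\ge2$,*
$$E(t)\le\int\Phi\left(\frac{\log h(x)-\mu t}{\sqrt{vt}}\right)q(dx)+C\,t^{-1/6}\log t.\tag{2.6}$$

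**Remark 2.5.** By the Berry–Esseen theorem, the integral can be replaced by $\mathbb P(S_t\le\log h(X_0))$, with $X_0\sim q$ independent of $S_t$. Thus, up to a vanishing error, the chain has mixed once the comparison walk has passed the initial log-density.

## 3 Optimality of the bounds

### 3.1 Reversible chains

**Theorem 3.1 (Worst-case distance).** *Let $-b\le a<b<1$.*

*(i) For all $t\ge2$ and $L\ge0$,*
$$\left|D(t,L)-\Phi\left(\frac{L-\mu t}{\sqrt{vt}}\right)\right|\le C\,t^{-1/6}\log t.$$

*(ii) Let $B(t,L):=\min_{0\le s\le1/2}e^{sL}M(s)^t$ and $L_0:=2\theta-\log(1-e^{-2\theta})$. For all $t\ge1$ and $L\ge L_0$,*
$$C^{-1}t^{-3}B(t,L)\le D(t,L)\le C\,t^2B(t,L).$$

*Both lower bounds come from biased random walks on finite paths. In (i), for $L\ge L_0$, a single walk with $\pi_{\min}\ge e^{-L}$ serves for all $t$.*

**Corollary 3.2 (Optimal burn-in time).** *Fix $-b\le a<b<1$ and $0<\varepsilon<1$. As $L\to\infty$,*
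$$t^*(L,\varepsilon)=\frac L\mu+\Phi^{-1}(1-\varepsilon)\sqrt{\frac{vL}{\mu^3}}+O_\varepsilon(L^{1/3}\log L).\tag{3.1}$$
*The largest mixing time of a finite chain in $\mathcal R(a,b)$ with $\pi_{\min}\ge e^{-L}$ has the same expansion, with $\varepsilon=1/4$. The number $4$ in (2.5) cannot be replaced by a larger one.*

*Proof.* The distance is non-increasing in $t$. At $t=L/\mu+y$ with $y=O_\varepsilon(\sqrt L)$, Theorem 3.1(i) gives
$$D(t,L)=\Phi\big(-y\sqrt{\mu^3/(vL)}\big)+O_\varepsilon(L^{-1/6}\log L).$$
Solving for $y$ proves (3.1). The claim on mixing times follows from the last sentence of Theorem 3.1 and the bound $N_q\le1/\pi_{\min}$. Finally, for $a=-b$ we have $\mu/\gamma=2\theta\tanh\theta/(1-\operatorname{sech}\theta)$, which tends to $4$ as $b\to1$. ∎

**Remark 3.3.** The time $L/\mu$ is also needed for the estimate (1.1) itself. Fix $\eta>0$, and take the walk used for Theorem 3.1(i). Let $f$ be the indicator of $\{0,\ldots,j\}$, with $j$ fixed and so large that $\mathbb E_\pi f\ge0.99$. By (5.13) below and the law of large numbers, $f$ vanishes along the first $(1-\eta)L/\mu$ steps with probability tending to one.

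### 3.2 Non-reversible chains

Without reversibility the gain disappears. The example is the time reversal of the winning streak chain; see Levin and Peres (2017) for a finite version.

**Proposition 3.4.** *For every $g\in(0,1)$ there is an irreducible aperiodic chain with $\gamma_{\rm ps}=g$ and the following property. For all $L>0$ and $t\ge0$, some $q$ with $N_q\le e^L$ satisfies*
$$E(t)\ge\tfrac12\min\left\{1,\ (1-g)^{(t+\lceil1/g\rceil)/2}\sqrt{e^L-1}\right\}.$$
*Consequently, for accuracy $\varepsilon<1/2$, the burn-in prescribed by the second bound in (1.2) exceeds the worst-case burn-in by at most $2\lceil1/g\rceil$.*

*Proof.* Put $z=1-g$ and $\pi(x)=gz^x$ on $\{0,1,\ldots\}$. The chain moves from $x\ge1$ to $x-1$, and from $0$ to a fresh sample from $\pi$. This preserves $\pi$.

For $f\in L^2_0(\pi)$ we have $Pf(0)=0$, and so $\|Pf\|_2^2=z\|f\|_2^2$. Hence $\gamma_{\rm ps}=\max_k(1-z^k)/k=g$.

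Let $\nu_n$ be $\pi$ conditioned on $\{x\ge n\}$. Then $\nu_nP=\nu_{n-1}$ for $n\ge1$. Set
$$j=\lceil1/g\rceil,\qquad n=t+j,\qquad\eta=\min\{1,z^{n/2}\sqrt{e^L-1}\},\qquad q=(1-\eta)\pi+\eta\nu_n.$$
Then $N_q-1=\eta^2(z^{-n}-1)\le e^L-1$, and $E(t)=\eta\,d_{\rm TV}(\nu_j,\pi)=\eta(1-z^j)\ge\eta/2$.

If the worst-case distance at time $t$ is at most $\varepsilon<1/2$, it follows that $\frac12z^{(t+j)/2}\sqrt{e^L-1}\le\varepsilon$. The second bound in (1.2) is then at most $\varepsilon$ at time $t+2j$. ∎

## 4 Examples

### 4.1 A competing risk model

For their parallel tempering sampler, Gyori and Paulin report an estimated gap of $0.0107$, and estimates that give $\log N_q\le335.4$. We take these values at face value and, as they do, use the estimated gap as $\gamma^*$. To ensure $E(t_0)\le10^{-3}$, the bound (1.2) requires about $16{,}200$ steps. Substitution in (2.4) shows that $12{,}700$ steps suffice. The leading term $L/\mu$ is about $7{,}800$.

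### 4.2 Ramanujan graphs

Simple random walk on a connected non-bipartite $d$-regular Ramanujan graph, $d\ge3$, belongs to $\mathcal R(-b,b)$ with $b=2\sqrt{d-1}/d$. Here $2\theta=\log(d-1)$ and $\mu=\frac{d-2}d\log(d-1)$. Suppose that the graph has $n$ vertices, and let
$$t=\tfrac d{d-2}\log_{d-1}n+y\sqrt{\log_{d-1}n}+O(1).$$
For fixed $d$ and $y$, Theorem 2.4 gives
$$E(t)\le\Phi\left(-\frac{(d-2)^{3/2}}{2\sqrt{d(d-1)}}\,y\right)+o(1).$$
This is the profile found by Lubetzky and Peres (2016). Their upper bound thus holds for every reversible chain in $\mathcal R(-b,b)$ with $\pi_{\min}\ge1/n$, whatever its degrees and transition probabilities.

## Final remarks

For reversible chains with spectrum in a fixed interval, we have found the first two terms of the burn-in time that a bound on $N_q$ can guarantee. A substantially shorter burn-in requires further information about the chain or the starting distribution.

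We have not determined the third term in (3.1) or the exact polynomial factor in Theorem 3.1(ii). The constant in Theorem 2.4 depends on $a$ and $b$ and is not explicit, so (2.3) and (2.4) are the bounds to use in computations. Like (1.2), they presuppose valid bounds on the spectrum and on $N_q$.

## References

Basu, R., J. Hermon, and Y. Peres (2017). Characterization of cutoff for reversible Markov chains. *Ann. Probab.* 45.

Bordenave, C. and H. Lacoin (2022). Cutoff at the entropic time for random walks on covered expander graphs. *J. Inst. Math. Jussieu* 21.

Cattiaux, P., A. Guillin, and C. Roberto (2010). Poincaré inequality and the $L^p$ convergence of semi-groups. *Electron. Commun. Probab.* 15.

Chen, Z., D. Štefankovič, and E. Vigoda (2023). Spectral independence and local-to-global techniques for optimal mixing of Markov chains. arXiv:2307.13826.

Diaconis, P. and D. Stroock (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1.

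Fill, J. A. (1991). Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Ann. Appl. Probab.* 1.

Gouëzel, S., F. Mathéus, and F. Maucourant (2015). Sharp lower bounds for the asymptotic entropy of symmetric random walks. *Groups Geom. Dyn.* 9.

Gyori, B. M. and D. Paulin (2012). Non-asymptotic confidence intervals for MCMC in practice. arXiv:1212.2016.

Ledrappier, F. (1992). Sharp estimates for the entropy. In *Harmonic Analysis and Discrete Potential Theory*. Plenum.

Levin, D. A. and Y. Peres (2017). *Markov Chains and Mixing Times* (second ed.). AMS.

Lubetzky, E. and Y. Peres (2016). Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.* 26.

Margossian, C. C. and A. Gelman (2023). For how many iterations should we run Markov chain Monte Carlo? arXiv:2311.02726.

Ozawa, N. (2020). An entropic proof of cutoff on Ramanujan graphs. *Electron. Commun. Probab.* 25.

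Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20, no. 79.

Pearcy, C. (1966). An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.* 13.

Rudolf, D. (2012). Explicit error bounds for Markov chain Monte Carlo. *Dissertationes Math.* 485.

Starr, N. (1966). Operator limit theorems. *Trans. Amer. Math. Soc.* 121.

Vempala, S. and A. Wibisono (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS* 32.

## 5 Appendix

Throughout, $(X,Y)$ has law $\pi(dx)P(x,dy)$. This law is symmetric, by reversibility.

### 5.1 Two inequalities in one variable

Let $\omega$ be the smallest positive number with $\cos(\omega\theta)=-1$. In the next lemma, the constant terms will be paired with the upper end of the spectrum, and the cosine terms with the lower end.

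**Lemma 5.1.** *(i) For $0\le s\le1/2$ there are $\alpha_s,\beta_s,\kappa_s\ge0$ such that, for all real $y$,*
$$\cosh((1-2s)y)\le\alpha_s\cosh y+\beta_s-\kappa_s\cos\omega y.\tag{5.1}$$
*They satisfy $\alpha_s+\beta_sb-\kappa_sa=M(s)$ and $\beta_s\le M(s)/r$.*

*(ii) Let $\alpha=2+2\theta\coth\theta$. There are $\beta\ge\kappa\ge0$ such that, for all real $y$,*
$$2y\sinh y\ge\alpha\cosh y-\beta+\kappa\cos\omega y.\tag{5.2}$$
*They satisfy $\alpha-\beta b+\kappa a=\mu$. Also, $\mu(\alpha/2-1)=(v+\mu^2)/2$.*

*Proof.* We begin with a general fact. Let $R(y)=\sum_{n\ge0}e_n(y/\theta)^{2n}$ be entire, with $R(\theta)=R'(\theta)=0$. Suppose that for some $n_0\ge1$ we have $e_n\le0$ for $1\le n<n_0$ and $e_n\ge0$ for $n\ge n_0$. We claim that
$$R(0)\ge0\qquad\text{and}\qquad R(y)\ge\tfrac12R(0)(1+\cos\omega y).\tag{5.3}$$

Put $z=y^2/\theta^2$. Since $\sum e_n=\sum ne_n=0$,
$$R(y)=\sum_ne_n\big(z^n-1-n(z-1)\big)=(1-z)^2\sum_{k\ge0}g_kz^k,$$
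where
$$g_k=\sum_{n\ge1}ne_n\chi_k(n),\qquad\chi_k(n)=\Big(1-\frac{k+1}n\Big)_+.$$
The function $\chi_k$ is non-decreasing, so $g_k=\sum_{n\ge1}ne_n(\chi_k(n)-\chi_k(n_0))\ge0$. Thus $R(0)=g_0\ge0$ and $R(y)\ge R(0)(1-z)^2$.

It remains to check that $|\cos(\omega y/2)|\le|1-z|$. For $|y|\le\theta$ this follows from the product formula for the cosine. For $x=|y|/\theta\ge1$, it follows from $\omega\theta/2<2$, which gives $|\cos(\omega y/2)|\le2(x-1)\le x^2-1$. This proves (5.3). Its second inequality is an equality at $y=0$ and $y=\theta$.

For (i), put $\delta=1-2s$ and $\alpha_s=\delta\sinh(\delta\theta)/\sinh\theta\in[0,1]$. Let $R(y)=\alpha_s\cosh y-\cosh\delta y+\text{const}$, with the constant chosen so that $R(\theta)=0$. Then $R'(\theta)=0$. For $n\ge1$, the coefficient $e_n$ has the sign of $\alpha_s-\delta^{2n}$, so the sign condition holds. (If $\delta\in\{0,1\}$, then $R=0$.) Now (5.3) gives (5.1) with $\kappa_s=R(0)/2$. The two cases of equality read
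$$\alpha_s+\beta_s-\kappa_s=1,\qquad\alpha_s\cosh\theta+\beta_s+\kappa_s=\cosh\delta\theta.$$
They imply $0\le\beta_s\le\cosh\delta\theta\le M(s)/r$. Adding $c$ times the first to $r$ times the second gives $\alpha_s+\beta_sb-\kappa_sa=M(s)$.

For (ii), let $R(y)=2y\sinh y-\alpha\cosh y+\text{const}$, again with $R(\theta)=0$. The choice of $\alpha$ gives $R'(\theta)=0$, and $e_n$ has the sign of $4n-\alpha$ for $n\ge1$. So (5.3) gives (5.2), with $\kappa=R(0)/2$ and
$$\alpha-\beta+\kappa=0,\qquad\alpha\cosh\theta-\beta-\kappa=2\theta\sinh\theta.$$
The first equation gives $\beta\ge\kappa$, and the same linear combination as before gives $\alpha-\beta b+\kappa a=\mu$. Finally, $\mu(\alpha/2-1)=2\theta^2r\cosh\theta=(v+\mu^2)/2$. ∎

### 5.2 Reduction to the exit time from a small set

For a measurable set $A$, let $\tau:=\min\{k\ge0:X_k\notin A\}$, and define the operator $Qf:=1_AP(1_Af)$. By reversibility,
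$$\mathbb P_q(\tau>k)=\pi\big(Q^k(1_Ah)\big).$$
If a complex function $\varphi\in L^2(\pi)$ vanishes outside $A$, then $|\pi(\varphi)|^2\le\pi(A)\|\varphi\|_2^2$. Splitting off the mean of $\varphi$ gives
$$a\|\varphi\|_2^2\le\langle P\varphi,\varphi\rangle\le\big(b+\gamma\pi(A)\big)\|\varphi\|_2^2.\tag{5.4}$$

We use the maximal inequality of Starr (1966): for reversible $P$ and $f\in L^2(\pi)$,
$$\big\|\sup_{k\ge0}|P^{2k}f|\big\|_2\le2\|f\|_2.$$
Applied to $f$ and $Pf$, it gives $\|\sup_k|P^kf|\|_2^2\le8\|f\|_2^2$. The following lemma adapts an argument of Basu, Hermon and Peres (2017).

**Lemma 5.2.** *Let $F$ be measurable, $t\ge1$ and $K\ge1$. There is a set $A$ with $\pi(A)\le8(1+2\gamma t)/K^2$ such that*
$$|qP^t(F)-\pi(F)|\le\mathbb E_q\min\{1,Kb^{(t-\tau)_+}\}.$$

*Proof.* Let $g=1_F-\pi(F)$, so that $|g|\le1$ and $\|P^kg\|_2\le b^k/2$. Put
$$A=\{x:|P^kg(x)|>Kb^k\text{ for some }0\le k\le t\}.$$
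The strong Markov property at $\min(\tau,t)$ gives the bound on $|\mathbb E_qg(X_t)|$.

Let $\ell=\lceil1/(2\gamma)\rceil$. Then $b^{\ell-1}\ge1-(\ell-1)\gamma\ge1/2$. Hence $A$ is covered by the sets
$$\Big\{\sup_i|P^iP^{j\ell}g|>Kb^{j\ell}/2\Big\},\qquad0\le j\le t/\ell.$$
There are at most $1+2\gamma t$ of them. By the maximal inequality and Chebyshev's inequality, each has measure at most $8/K^2$. ∎

### 5.3 Proof of the Chernoff-type bound

**Lemma 5.3.** *Let $N_q<\infty$, $0<s\le1/2$, and $\lambda:=M(s)(1+\gamma\pi(A)/r)$. Then $\mathbb P_q(\tau>k)\le2N_q^s\lambda^k$ for all $k\ge0$.*

*Proof.* First we show that every integrable $u\ge0$ vanishing outside $A$ satisfies
$$\mathbb E\big[u(X)^{1-s}u(Y)^s\big]\le\lambda\,\pi(u).\tag{5.5}$$
Put $\varphi=u^{(1+\mathrm i\omega)/2}$, with $\varphi=0$ where $u=0$. Apply (5.1) at $y=\frac12\log(u(X)/u(Y))$ and multiply by $\sqrt{u(X)u(Y)}$. This gives
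$$\frac{u(X)^{1-s}u(Y)^s+u(X)^su(Y)^{1-s}}2\le\alpha_s\frac{u(X)+u(Y)}2+\beta_s\sqrt{u(X)u(Y)}-\kappa_s\operatorname{Re}\varphi(X)\overline{\varphi(Y)}.$$
The inequality also holds when $u(X)u(Y)=0$. Take expectations, and apply (5.4) to $\sqrt u$ and to $\varphi$. The right-hand side becomes at most $(M(s)+\beta_s\gamma\pi(A))\pi(u)$, which proves (5.5).

Inequality (5.5) bounds a numerical radius, not an operator norm, so it cannot simply be iterated. The rest of the proof is an analogue of Berger's power inequality for Hilbert space operators (see Pearcy, 1966).

We may assume that $k\ge1$ and $Z:=\mathbb P_q(\tau>k)>0$. For $0\le j\le k$, let
$$f_j=Q^j(1_Ah),\qquad g_j=Q^{k-j}1_A,\qquad u_j=f_jg_j/Z.$$
Write $\tilde{\mathbb E}$ for expectation conditional on $\tau>k$. Under this conditioning, $X_j$ has density $u_j$. The pair $(X_j,X_{j+1})$ has density $f_j(x)g_{j+1}(y)/Z$ with respect to the law of $(X,Y)$.

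Let $F_j=\tilde{\mathbb E}\log f_j(X_j)$ and $G_j=\tilde{\mathbb E}\log g_j(X_j)$. These are finite, because $f_j\in L^2$ and $0\le g_j\le1$. Put $d_j=\mathbb E[u_j(X)^{1-s}u_{j+1}(Y)^s]$. A change of measure and Jensen's inequality give
$$\log d_j\ge\tilde{\mathbb E}\log\frac{Z\,u_j(X_j)^{1-s}u_{j+1}(X_{j+1})^s}{f_j(X_j)g_{j+1}(X_{j+1})}=s(F_{j+1}-F_j)+(1-s)(G_j-G_{j+1}).$$
We sum over $0\le j<k$. The boundary terms satisfy
$$G_k=0,\qquad F_k=\log Z+\pi(u_k\log u_k)\ge\log Z,\qquad G_0=\log Z+\tilde{\mathbb E}\log\frac{u_0(X_0)}{h(X_0)}.$$
With $p=1/(1-s)$, another application of Jensen's inequality yields
$$\sum_{j<k}\log d_j\ge\log Z+(1-s)\,\tilde{\mathbb E}\log\frac{u_0(X_0)}{h(X_0)^p}\ge\log Z-\log\|h\|_p.$$
By Hölder's inequality, $\|h\|_p\le\|h\|_1^{1-2s}\|h\|_2^{2s}=N_q^s$. Therefore
$$Z\le N_q^s\prod_{j<k}d_j.\tag{5.6}$$

Now let $u=\sum_{j=0}^km_ju_j$, where $m_0=1-s$, $m_k=s$, and all other $m_j$ equal $1$. Then $\pi(u)=k$. Hölder's inequality for sums gives
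$$u(x)^{1-s}u(y)^s\ge\sum_{j<k}\big(m_ju_j(x)\big)^{1-s}\big(m_{j+1}u_{j+1}(y)\big)^s.$$
By (5.5) and the inequality of arithmetic and geometric means,
$$\lambda\ge\frac1k\sum_{j<k}m_j^{1-s}m_{j+1}^sd_j\ge\Big((1-s)^{1-s}s^s\prod_{j<k}d_j\Big)^{1/k}.$$
Since $(1-s)^{1-s}s^s\ge1/2$, the lemma follows from (5.6). ∎

*Proof of Theorem 2.2.* We may assume that $s>0$ and $N_q<\infty$. Let $w=1+\gamma t/r$, and apply Lemma 5.2 with $K=4w$. Since $r<1$, we have $\pi(A)\le1/w$. Lemma 5.3 then gives
$$\mathbb P_q(\tau>k)\le2eN_q^sM(s)^k,\qquad0\le k\le t.$$
Using $r\le b\le M(s)$, we obtain
$$\mathbb E_qb^{(t-\tau)_+}=b^t+\frac\gamma b\sum_{k=0}^{t-1}b^{t-k}\,\mathbb P_q(\tau>k)\le2e\,w\,N_q^sM(s)^t.$$
Multiply by $K$, take the supremum over $F$, and note that $8e<22$. ∎

### 5.4 Proof of the normal bound

We follow a convex functional of the density along the evolution. It is built from a normal distribution function whose width shrinks over time. The first lemma bounds its dissipation, with an error of third order in the inverse width.

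**Lemma 5.4.** *Let $U(x)=\Phi((x-x_0)/\sigma)$, with $x_0\in\mathbb R$ and $\sigma\ge1$, and let $W(x)=U'(x-\alpha/2)$. Set $U(-\infty)=W(-\infty)=0$. If $f\ge0$ vanishes outside $A$ and $\pi(f)\le1$, then*
$$\langle f-Pf,U(\log f)\rangle\ge\mu\,\pi\big(fW(\log f)\big)-C\sigma^{-3}-C\sigma^{-1}\pi(A).$$

*Proof.* For $x'\le x$, write $y=(x-x')/2$ and $z=(x+x')/2$. We claim that
$$\begin{aligned}\tfrac12(e^x-e^{x'})(U(x)-U(x'))\ \ge\ &\tfrac\alpha2\big(e^xW(x)+e^{x'}W(x')\big)\\&-(\beta-\kappa\cos\omega y)\,e^z\sqrt{W(x)W(x')}-C\sigma^{-3}e^x.\end{aligned}\tag{5.7}$$
We use the bounds $|U^{(i)}|\le C\sigma^{-i}$ for $i\le3$, and $|(\sqrt W)^{(i)}|\le C\sigma^{-i-1/2}$ for $i\le2$.

Suppose first that $y\le4\alpha$. Taylor expansion at $z$ gives
$$\begin{aligned}U(x)-U(x')&=2yW(z)+\alpha yW'(z)+O(\sigma^{-3}),\\\tfrac12\big(e^yW(x)+e^{-y}W(x')\big)&=W(z)\cosh y+yW'(z)\sinh y+O(\sigma^{-3}),\\\sqrt{W(x)W(x')}&=W(z)+O(\sigma^{-3}).\end{aligned}$$
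Divide (5.7) by $e^z$ and substitute. The terms in $W'(z)$ cancel. Up to $O(\sigma^{-3})$, what remains is (5.2) multiplied by $W(z)$.

Now suppose that $y>4\alpha$, so that $e^{-2y}\le1/2$. Since $\sqrt W$ is Lipschitz with constant $C\sigma^{-3/2}$, any two points satisfy
$$W(x_1)\le2W(x_2)+C\sigma^{-3}(x_1-x_2)^2.$$
It follows that
$$U(x)-U(x')\ge U(x)-U(x-8\alpha)\ge4\alpha W(x)-C\sigma^{-3},\qquad e^{-2y}W(x')\le W(x)+C\sigma^{-3}.$$
So the left-hand side of (5.7) is at least $e^x(\alpha W(x)-C\sigma^{-3})$. The first term on the right is at most $e^x(\alpha W(x)+C\sigma^{-3})$, and the second is non-positive because $\beta\ge\kappa$. This proves (5.7). The case $x'=-\infty$ follows by taking a limit.

Apply (5.7) with $\{e^x,e^{x'}\}=\{f(X),f(Y)\}$ and take expectations. Pairs with $f(X)=f(Y)=0$ contribute nothing. By symmetry, the left-hand side becomes $\langle f-Pf,U(\log f)\rangle$.

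Let $\varphi=\sqrt{fW(\log f)}$ and $\tilde\varphi=\varphi f^{\mathrm i\omega/2}$. By (5.4) and Lemma 5.1(ii), the right-hand side is at least
$$\alpha\|\varphi\|_2^2-\beta\langle P\varphi,\varphi\rangle+\kappa\langle P\tilde\varphi,\tilde\varphi\rangle-C\sigma^{-3}\ \ge\ \big(\mu-\beta\gamma\pi(A)\big)\|\varphi\|_2^2-C\sigma^{-3}.$$
The lemma follows, since $\|\varphi\|_2^2=\pi(fW(\log f))\le1/\sigma$. ∎

*Proof of Theorem 2.4.* By enlarging $C$, we may assume that $t$ is large. Put
$$m=\lceil t^{1/3}\rceil,\qquad j=\lceil6m\log t\rceil,\qquad n=t-2j.$$
Fix $F$ and apply Lemma 5.2 with $K=t$. Then $\pi(A)\le C/t$, and
$$|qP^t(F)-\pi(F)|\le\mathbb P_q(\tau>n+j)+tb^j\le\mathbb P_q(\tau>n+j)+C/t.\tag{5.8}$$

*Step 1: smoothing in time.* Let $z=m/(m+1)$, and let $J$ have the negative binomial law
$$w_i=\mathbb P(J=i)=\tfrac12(i+1)(i+2)(1-z)^3z^i,\qquad i\ge0.$$
Set $w_{-1}=0$. Since $J$ is a sum of three geometric variables, $\mathbb P(J>j)\le3z^{j/3}\le3/t$. Also $w_{i-1}/w_i-1=(i/m-2)/(i+2)$, and so
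$$\sum_{i\ge0}\frac{(w_{i-1}-w_i)^2}{w_i}\le\frac1{m^2}+4\sum_{i\ge0}\frac{w_i}{(i+2)^2}\le\frac3{m^2}.$$

Define $f_k=\sum_iw_iQ^{k+i}(1_Ah)$. Then $f_{k+1}=Qf_k$ and $\pi(f_k)\le1$. By the Cauchy–Schwarz inequality,
$$(f_{k+1}-f_k)^2\le f_k\sum_{i\ge0}\frac{(w_{i-1}-w_i)^2}{w_i}\,Q^{k+i}(1_Ah).$$
Thus $f_{k+1}=0$ almost everywhere on $\{f_k=0\}$. With the convention $0/0=0$,
$$\pi\big((f_{k+1}-f_k)^2/f_k\big)\le3/m^2.\tag{5.9}$$
Since $\pi(f_n)=\sum_iw_i\,\mathbb P_q(\tau>n+i)$, we also have
$$\mathbb P_q(\tau>n+j)\le\pi(f_n)+3/t.\tag{5.10}$$

*Step 2: the functionals.* For $0\le k\le n$, let $\sigma_k^2=m^2+v(n-k)$, and define
$$U_k(x)=\Phi\Big(\frac{x+j-\mu(n-k)}{\sigma_k}\Big),\qquad\Psi_k(u)=\int_0^uU_k(\log y)\,dy.$$
Each $\Psi_k$ is convex and increasing. We can write $\Psi_k(u)=uV_k(\log u)$, where
$$V_k(x)=\int_0^\infty U_k(x-y)e^{-y}\,dy,\qquad U_k=V_k+V_k'.$$

Fix $k<n$. Write $U,V,\Psi,\sigma$ for the objects with index $k+1$, and let $W=U'(\cdot-\alpha/2)$. If $G$ is normal with mean $\mu$ and variance $v$, then $V_k(x)=\mathbb EV(x-G)$. Both $U'''$ and $V'''$ are $O(\sigma^{-3})$, so
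$$V_k=V-\mu V'+\tfrac12(v+\mu^2)V''+O(\sigma^{-3}),\qquad W=V'-(\alpha/2-1)V''+O(\sigma^{-3}).$$
The last identity of Lemma 5.1 now gives
$$V_k=V-\mu W+O(\sigma^{-3}).\tag{5.11}$$

*Step 3: one transition.* We have $\Psi''(u)\le1/(\sigma u)$. Hence, for $u>0$ and $u'\ge0$,
$$\Psi(u')-\Psi(u)-U(\log u)(u'-u)\le\frac{u'\log(u'/u)-u'+u}\sigma\le\frac{(u'-u)^2}{\sigma u}.$$
Integrate this with $u=f_k$ and $u'=f_{k+1}$. The function $U(\log f_k)$ vanishes outside $A$, and $Qf_k=Pf_k$ on $A$. Using (5.9), we get
$$\pi(\Psi(f_{k+1}))\le\pi(\Psi(f_k))-\langle f_k-Pf_k,U(\log f_k)\rangle+\frac3{\sigma m^2}.$$
Now apply Lemma 5.4 and (5.11). Since $\sigma\ge m$ and $\pi(A)\le C/m^2$,
$$\pi(\Psi_{k+1}(f_{k+1}))\le\pi(\Psi_k(f_k))+\frac C{\sigma_{k+1}m^2}.$$
As $\sum_k\sigma_k^{-1}\le C\sqrt t$, summing over $k$ gives
$$\pi(\Psi_n(f_n))\le\pi(\Psi_0(f_0))+Ct^{-1/6}.\tag{5.12}$$

*Step 4: the endpoints.* For $y\ge1/t$ we have $U_n(\log y)\ge\Phi(5\log t)\ge1-1/t$. Hence $\Psi_n(u)\ge(1-1/t)(u-1/t)$, and
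$$\pi(f_n)\le\pi(\Psi_n(f_n))+2/t.$$
At the other end, $f_0\le\sum_iw_iP^ih$. Jensen's inequality and stationarity give
$$\pi(\Psi_0(f_0))\le\pi(\Psi_0(h))\le\int U_0(\log h)\,dq.$$
Finally, $U_0$ is the normal distribution function with mean $\mu t+O(j)$ and variance $vt+O(m^2+j)$. It therefore differs from $\Phi((\cdot-\mu t)/\sqrt{vt})$ by $O(t^{-1/6}\log t)$, uniformly.

Combining these estimates with (5.8), (5.10) and (5.12), and taking the supremum over $F$, proves (2.6). ∎

### 5.5 Proof of the bounds on the worst-case distance

*Proof of Theorem 3.1.* The upper bound in (ii) follows from Theorem 2.2. For the upper bound in (i), note that $\int h\,dq=N_q\le e^L$. Markov's inequality gives $q(\log h>L+\log t)\le1/t$, and Theorem 2.4 applies.

*The example.* Let $\eta_k=\xi_k/(2\theta)\in\{-1,0,1\}$ and $T_k=\eta_1+\dots+\eta_k$, with $T_0=0$. On $\{0,\ldots,H\}$, consider the chain
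$$X_k=\min\{H,\max\{0,X_{k-1}-\eta_k\}\}.$$
It is reversible with $\pi(x)\propto e^{-2\theta x}$. In particular,
$$\pi(x)\ge(1-e^{-2\theta})e^{-2\theta x},\qquad\pi(\{x\ge j\})\le e^{-2\theta j}.$$

The kernel acts on the differences $f(x+1)-f(x)$, $0\le x<H$, by a tridiagonal matrix with diagonal entries $c$ and off-diagonal entries $\frac r2e^{\pm\theta}$. A diagonal conjugation makes both off-diagonals equal to $r/2$. The non-trivial eigenvalues therefore lie in $[c-r,c+r]=[a,b]$.

For $L\ge L_0$, let
$$n=\big\lfloor(L+\log(1-e^{-2\theta}))/(2\theta)\big\rfloor\ge1.$$
Then $2\theta n=L+O(1)$, and $\pi(n)\ge e^{-L}$ whenever $H\ge n$.

*Lower bound in (i).* If $L<L_0$, the normal term is itself $O(t^{-1/6})$, and there is nothing to prove. Otherwise take $H=n$ and $X_0=n$, so that $N_q=1/\pi_{\min}\le e^L$. By induction on $t$,
$$X_t\ge n-T_t+\min_{0\le k\le t}T_k.\tag{5.13}$$
Since $M(1)=1$, the process $e^{-2\theta T_k}$ is a martingale. Hence $\mathbb P(\inf_kT_k\le-j)\le e^{-2\theta j}$. Testing against the set $\{x\ge j\}$ gives
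$$E(t)\ge\mathbb P(T_t\le n-2j)-2e^{-2\theta j}.$$
Take $j=\lceil(\log t)/(2\theta)\rceil$. By the Berry–Esseen theorem, the right-hand side is at least $\Phi((L-\mu t)/\sqrt{vt})-Ct^{-1/2}\log t$.

*Lower bound in (ii).* Take $H=n+t$, and let $q$ be $\pi$ conditioned on $\{x\ge n\}$. Then $N_q\le e^L$.

Draw $Y_0\sim\pi$. If $Y_0\ge n$, put $X_0=Y_0$. Otherwise draw $X_0$ independently from $q$. Then $X_0\sim q$. Run both chains with the same steps $\eta_k$, so that $X_k\ge Y_k$ for all $k$.

The event $\{X_0=n,Y_0=0\}$ has probability at least $(1-e^{-2\theta})^2$. If it occurs and $\max_{k\le t}T_k\le n-1$, then
$$X_t=n-T_t>\max_{k\le t}T_k-T_t=Y_t.$$
It follows that
$$(n+t)E(t)\ge\mathbb E(X_t-Y_t)\ge C^{-1}\,\mathbb P\Big(\max_{k\le t}T_k\le n-1\Big)\ge\frac{\mathbb P(T_t\le n-1)}{Ct}.\tag{5.14}$$
For the last inequality, rotate the $t$ steps cyclically so that they start just after a maximum of $T_k-kT_t/t$. The new partial sums are at most $kT_t/t$, and hence at most $n-1$ if $T_t\le n-1$. Each of the $t$ rotations preserves the law of the steps.

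For bounded $t$, use (5.14) with $L=L_0$ and the event that all steps equal $-1$. This suffices, because $D$ is non-decreasing in $L$ and $B\le1$. For $L\ge\mu t$ we have $B(t,L)=1$, by Jensen's inequality. We may therefore assume that $t$ is large and $L_0\le L\le\mu t$, so that $n\le Ct$.

Tilt the law of each step by $e^{-s\xi}/M(s)$. The tilted mean goes from $\mu$ to $0$ as $s$ goes from $0$ to $1/2$. Choose $s$ so that it equals $L/t$. The non-zero tilted step probabilities are bounded below, uniformly in $s$.

We can choose the number of steps of each kind within $O(1)$ of its tilted expectation, in such a way that
$$L-C\le S_t\le2\theta(n-1).$$
(If $c=0$, we use no zero steps.) By Stirling's formula, these counts have tilted probability at least $1/(Ct)$. Undoing the tilt gives
$$\mathbb P(T_t\le n-1)\ge\frac{e^{s(L-C)}M(s)^t}{Ct}\ge\frac{B(t,L)}{Ct}.$$
Together with (5.14), this yields $E(t)\ge C^{-1}t^{-3}B(t,L)$. ∎
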